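\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refl}{refl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Tb}{\bar{T}_{\mathrm{s}}}
\newcommand{\xp}{\tilde{x}_{k+1|k}}
\newcommand{\cS}{\mathcal{S}_{m,L}}
\def\endstatement{\hfill$\square$}

\title{\LARGE \bf A Short Convergence Proof \\ for Prediction-Correction Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the two tracking bounds of Bastianello, Simonetto and Carli for prediction-correction with forward-backward or Douglas-Rachford splitting. We first compare the prediction with the current optimizer, rather than the next one. This gives one linear error recursion, which serves both the global and the local theorem. The second-order bound then follows by one substitution into Taylor's formula. The argument weakens the hypothesis of the global theorem and gives a convergence region that does not shrink with the sampling period. We also replace the explicit sampling threshold of the local theorem: a scalar example shows that the algorithm can diverge below the original one.
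\end{abstract}

\begin{keywords}
time-varying optimization, prediction-correction, operator splitting, tracking error
\end{keywords}

\section{Introduction}\label{sec:intro}
Consider the task of following the minimizer
\begin{equation}\label{eq:problem}
	x^*(t) = \argmin_{x\in\R^n} \{ f(x;t) + g(x) \}
\end{equation}
of a cost made of a smooth, strongly convex term $f$ that changes with time and a fixed convex term $g$ that may be nonsmooth. The cost is observed only at the instants $t_k = k\Ts$, and a limited number of iterations fit between two observations. Applications in control, signal processing and robotics are surveyed in \cite{survey}.

Prediction-correction methods spend some of these iterations on a Taylor model of the next cost, and the rest on that cost once it is known. They were analyzed for unconstrained problems in \cite{class} and for constrained ones in \cite{SD}. Bastianello, Simonetto and Carli \cite{BSC} treated \eqref{eq:problem} by splitting methods. Their Theorems~1 and~2 give a global tracking bound of order $\Ts$, and a local one that approaches order $\Ts^2$ as the prediction becomes exact.

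The proof in \cite{BSC} follows \cite[Appendix~B]{SD}, from which it takes two estimates of the distance between the minimizer of the model and the \emph{next} optimizer. These lead to two error recursions, one linear and one quadratic. The same pair of estimates underlies \cite{FBE} and the general framework of \cite{unified}, and the recent work \cite{budget} starts from the linear recursion of \cite{SD}.

Our observation is that stability is easier to prove by comparison with the \emph{current} optimizer. A round of the algorithm is then an inexact Newton step on a frozen problem, followed by a correction, and time enters only as an additive error of order $\Ts$. Once the tracking error is known to be $O(\Ts)$, the Taylor remainder is $O(\Ts^2)$, and no further recursion is needed. This removes the auxiliary linearized generalized equation, the two imported estimates, and the expansion and analysis of the quadratic recursion.

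The ingredients are standard. The frozen estimate is of the kind used for proximal Newton methods \cite{LSS}, and separating stability from consistency is classical in numerical analysis. For a different, extrapolation-based algorithm, \cite[Lemma~3.11]{SHARP} also secures an $O(\Ts)$ bound before a finer one.

\paragraph*{Organization} Section~\ref{sec:setting} recalls the algorithm. Section~\ref{sec:convergence} states the theorems, compares them with those of \cite{BSC}, and proves them. Section~\ref{sec:example} shows why the explicit thresholds of \cite{BSC} must be changed, and Section~\ref{sec:conclusions} closes with open questions. The Appendix derives the splitting rates and treats a Douglas-Rachford case that the argument of \cite{BSC} does not cover.

\paragraph*{Basic definitions} For $0<m\leq L$, let $\cS$ be the set of twice differentiable $\varphi:\R^n\to\R$ with $mI\preceq\nabla^2\varphi\preceq LI$. For such a function,
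\begin{equation}\label{eq:mean}
	\nabla\varphi(x)-\nabla\varphi(y)=B(x-y), \qquad mI\preceq B\preceq LI,
\end{equation}
where $B=\int_0^1\nabla^2\varphi(x+s(y-x))\,ds$ is the \emph{mean Hessian} between $x$ and $y$. For $\varphi$ closed, convex and proper and $\rho>0$, put $\prox_{\rho\varphi}=(I+\rho\partial\varphi)^{-1}$ and $\refl_{\rho\varphi}=2\prox_{\rho\varphi}-I$. Both maps are nonexpansive, and $\partial\varphi$ is monotone \cite{BC}.

\section{Prediction-Correction and Splittings}\label{sec:setting}
The assumptions are those of \cite{BSC}. The third is needed only for the second-order bound.

\begin{assumption}\label{as:1}
For every $t\geq0$ we have $f(\cdot;t)\in\cS$, and $g:\R^n\to\R\cup\{+\infty\}$ is closed, convex and proper.
\end{assumption}

\begin{assumption}\label{as:2}
Everywhere, $\norm{\nabla_{tx}f}\leq C_0$.
\end{assumption}

\begin{assumption}\label{as:3}
The cost $f$ is three times differentiable, with $\norm{\nabla_{xxx}f}\leq C_1$, $\norm{\nabla_{xtx}f}\leq C_2$ and $\norm{\nabla_{ttx}f}\leq C_3$.
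\end{assumption}

\subsection{Prediction-correction}
Write $f_k=f(\cdot;t_k)$ and $x_k^*=x^*(t_k)$. Given the iterate $x_k$, let $H_k=\nabla^2f_k(x_k)$, and let $h_k\in\cS$ be a quadratic with
\begin{equation}\label{eq:model}
	\nabla h_k(x)=\nabla f_k(x_k)+H_k(x-x_k)+\Ts\nabla_{tx}f(x_k;t_k).
\end{equation}
A round of \cite[Algorithm~1]{BSC} has two phases.
\begin{enumerate}
\item \emph{Prediction:} from $x_k$, take $P$ splitting steps on $h_k+g$ to obtain $\xp$.
\item \emph{Correction:} from $\xp$, take $C$ splitting steps on $f_{k+1}+g$ to obtain $x_{k+1}$.
\end{enumerate}

\subsection{Splitting methods}
Let $\varphi\in\cS$. The \emph{forward-backward splitting} (FBS) for $\varphi+g$, with $0<\rho<2/L$, is
$$
	x(j+1)=\prox_{\rho g}\big(x(j)-\rho\nabla\varphi(x(j))\big).
$$
The \emph{Douglas-Rachford splitting} (DRS), with $\rho>0$, is
\begin{align*}
	z(j+1)&=\tfrac12\big(z(j)+\refl_{\rho g}(\refl_{\rho\varphi}(z(j)))\big),\\
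	x(j)&=\prox_{\rho\varphi}(z(j)).
\end{align*}
Starting DRS from $x(0)$ thus means $z(0)=x(0)+\rho\nabla\varphi(x(0))$. As in \cite{BSC}, the rate function is $\zeta(j)=\kappa q^j$, where
\begin{align*}
	\text{FBS:}\ \ & q=\max\{|1-\rho m|,|1-\rho L|\}, && \kappa=1,\\
	\text{DRS:}\ \ & q=\max\Big\{\frac{1}{1+\rho m},\frac{\rho L}{1+\rho L}\Big\}, && \kappa=\frac{1+\rho L}{1+\rho m}.
\end{align*}

\begin{lemma}\label{lem:rate}
If $\hat x$ minimizes $\varphi+g$, both splittings satisfy $\norm{x(j)-\hat x}\leq\zeta(j)\norm{x(0)-\hat x}$. \endstatement
\end{lemma}

These rates are known, see \cite{GB} and \cite[Section~II]{BSC}. The Appendix derives them from \eqref{eq:mean}.

\section{Convergence Analysis}\label{sec:convergence}
Let $e_k=\norm{x_k-x_k^*}$ be the tracking error, and put
$$
	\alpha=\zeta(C)\zeta(P),\quad \beta=\zeta(C)(1+\zeta(P)),\quad v=C_0\Ts/m.
$$
Note that $\alpha=\kappa\zeta(P+C)$ and $\beta\leq(1+\kappa)\zeta(C)$.

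\begin{theorem}\label{th:global}
Under Assumptions~\ref{as:1} and~\ref{as:2}, suppose that
\begin{equation}\label{eq:condition}
	\tau:=\alpha+\beta\,(L-m)/m<1.
\end{equation}
Then, for every $x_0$ and $\Ts$,
\begin{equation}\label{eq:first-order}
	\limsup_{k\to\infty}e_k\leq E:=\frac{2\beta v}{1-\tau}=O(\zeta(C)\Ts).
\end{equation}
The approach to this neighborhood is Q-linear, in the sense that $(e_{k+1}-E)_+\leq\tau(e_k-E)_+$. \endstatement
\end{theorem}

\smallskip

\begin{theorem}\label{th:local}
Under Assumptions~\ref{as:1}--\ref{as:3}, suppose that $\zeta(P+C)<\tau<1$, and define the positive thresholds
\begin{align}
	R_*&=\frac{2m}{\beta C_1}\max\Big\{\tau-\alpha,\ \frac{\tau-\zeta(P+C)}{\kappa}\Big\},\label{eq:radius}\\
	T_*&=\frac{(1-\tau)\,m R_*}{2\beta C_0},\nonumber
\end{align}
read as $+\infty$ when a denominator vanishes. If $\Ts\leq T_*$ and $e_0\leq R_*$, then
\begin{equation}\label{eq:second-order}
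	\limsup_{k\to\infty}e_k=O(\zeta(C)\Ts^2)+O(\zeta(P+C)\Ts).
\end{equation}
The implied constants depend only on $m,\kappa,\tau,C_0,\dots,C_3$. If instead $\tau$ is given by \eqref{eq:condition}, then \eqref{eq:second-order} holds for every $x_0$ and $\Ts$. \endstatement
\end{theorem}

\smallskip

\begin{remark}
Theorem~\ref{th:global} contains \cite[Theorem~1]{BSC}, which assumes \eqref{eq:condition} with $2L$ in place of $L-m$.
\end{remark}

\begin{remark}\label{rem:compare}
Theorem~\ref{th:local} proves the existence statement of \cite[Theorem~2]{BSC} for both splittings, with the same hypotheses and conclusion. That theorem also gives the explicit thresholds
\begin{equation}\label{eq:old}
	\Tb=\frac{\tau-\gamma}{\beta K},\qquad \bar R=\frac{2mK}{C_1}(\Tb-\Ts),
\end{equation}
where $K=C_0C_1/m^2+C_2/m$. Its statement has $\gamma=\zeta(P+C)$, whereas the recursion in its proof has $\gamma=\alpha$. The two agree for FBS and differ by the factor $\kappa$ for DRS.

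We do not prove the pair \eqref{eq:old}, because it is false for either $\gamma$ and either splitting (Section~\ref{sec:example}). With $\gamma=\alpha$, our thresholds satisfy $R_*\geq\bar R$ and $T_*\geq(1-\tau)\Tb/\beta$. Thus every initial point allowed by the proof in \cite{BSC} is allowed here, and so is every sampling period when $\beta\leq1-\tau$. For DRS we obtain the larger radius, with $\gamma=\zeta(P+C)$, when the initial error is measured in the rescaled variable $z$ (see the Appendix). We do not claim it for $e_0$.
\end{remark}

\subsection{Proof of Theorems~\ref{th:global} and~\ref{th:local}}
The one tool is a bound on the effect of running a splitting on the wrong cost. Its first part is the usual strong monotonicity estimate, which is also behind \cite[Theorem~3]{BSC}.

\begin{lemma}\label{lem:wrong}
Let $\varphi,\psi\in\cS$, let $\hat x$ minimize $\varphi+g$, and let $y$ minimize $\psi+g$. Put $\delta=\norm{\nabla\varphi(y)-\nabla\psi(y)}/m$. Then $\norm{\hat x-y}\leq\delta$, and the splitting iterates for $\varphi+g$ satisfy
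$$
	\norm{x(j)-y}\leq\zeta(j)\norm{x(0)-y}+(1+\zeta(j))\,\delta.
$$
\end{lemma}

\begin{proof}
Since $-\nabla\varphi(\hat x)\in\partial g(\hat x)$ and $-\nabla\psi(y)\in\partial g(y)$,
\begin{equation}\label{eq:monotone}
	\langle\nabla\varphi(\hat x)-\nabla\psi(y),\hat x-y\rangle\leq0.
\end{equation}
Hence $m\norm{\hat x-y}^2\leq\langle\nabla\varphi(\hat x)-\nabla\varphi(y),\hat x-y\rangle\leq m\delta\norm{\hat x-y}$. Replacing $\hat x$ by $y$ in Lemma~\ref{lem:rate} therefore changes each of the two norms by at most $\delta$.
\end{proof}

With $(\varphi,\psi)=(f_{k+1},f_k)$, the lemma and Assumption~\ref{as:2} give $\norm{x_{k+1}^*-x_k^*}\leq v$.

\paragraph{Stability}
Let $B_k$ be the mean Hessian of $f_k$ between $x_k$ and $x_k^*$, and let $\theta_k=\norm{B_k-H_k}/m$. By \eqref{eq:mean} and \eqref{eq:model},
\begin{multline*}
	\nabla h_k(x_k^*)-\nabla f_k(x_k^*)\\
	=(B_k-H_k)(x_k-x_k^*)+\Ts\nabla_{tx}f(x_k;t_k).
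\end{multline*}
So Lemma~\ref{lem:wrong} applies to $(\varphi,\psi)=(h_k,f_k)$ with $\delta\leq\theta_ke_k+v$. Using Lemma~\ref{lem:rate} for the correction, we get
\begin{align}
	e_{k+1}&\leq\zeta(C)\big(\norm{\xp-x_k^*}+v\big)\nonumber\\
	&\leq\alpha e_k+\beta(\delta+v)\leq(\alpha+\beta\theta_k)\,e_k+2\beta v.\label{eq:recursion}
\end{align}
It remains to check that $\alpha+\beta\theta_k\leq\tau$ for all $k$. Then $e_{k+1}-E\leq\tau(e_k-E)$, which gives \eqref{eq:first-order}.

Both $B_k$ and $H_k$ lie between $mI$ and $LI$, so $\theta_k\leq(L-m)/m$. This proves Theorem~\ref{th:global}.

Under Assumption~\ref{as:3} the Hessian of $f_k$ is $C_1$-Lipschitz, so $\theta_k\leq C_1e_k/(2m)$. Suppose that the maximum in \eqref{eq:radius} equals $\tau-\alpha$, as it always does for FBS. Then $e_k\leq R_*$ implies $\alpha+\beta\theta_k\leq\tau$, and hence $e_{k+1}\leq\tau R_*+2\beta v\leq R_*$, because $\Ts\leq T_*$. By induction, \eqref{eq:first-order} holds in the setting of Theorem~\ref{th:local} too. In the remaining DRS case the same induction is run in the variable $z$, as shown in the Appendix.

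\paragraph{Accuracy}
Let $d_k=\norm{x_k-x_{k+1}^*}\leq e_k+v$. By \eqref{eq:first-order},
$$
	\limsup_{k\to\infty}d_k\leq D\Ts,\qquad D=\frac{C_0}{m}\Big(1+\frac{2\beta}{1-\tau}\Big).
$$
The vector $\nabla f_{k+1}(x_{k+1}^*)-\nabla h_k(x_{k+1}^*)$ is the first-order Taylor remainder of $\nabla_xf$ between $(x_k;t_k)$ and $(x_{k+1}^*;t_{k+1})$. Its norm is at most $\frac12(C_1d_k^2+2C_2d_k\Ts+C_3\Ts^2)$. Lemma~\ref{lem:wrong} with $(\varphi,\psi)=(h_k,f_{k+1})$, followed by Lemma~\ref{lem:rate}, gives
$$
	e_{k+1}\leq\alpha d_k+\frac{\beta}{2m}\big(C_1d_k^2+2C_2d_k\Ts+C_3\Ts^2\big).
$$
Taking upper limits,
$$
	\limsup_{k\to\infty}e_k\leq\alpha D\Ts+\frac{\beta}{2m}\big(C_1D^2+2C_2D+C_3\big)\Ts^2.
$$
This is \eqref{eq:second-order}, since $\beta\leq\kappa(1+\kappa)$ bounds $D$ independently of $P$ and $C$. Only \eqref{eq:first-order} and Assumption~\ref{as:3} were needed, so the last claim of Theorem~\ref{th:local} follows as well. \hfill$\blacksquare$

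\section{A Counterexample}\label{sec:example}
The proof in \cite{BSC} uses $e_k\leq\bar R$ at every step but imposes it only at $k=0$. As $\Ts$ approaches $\Tb$, the radius $\bar R$ tends to zero while the additive error does not. We show that the iterates can then leave the region and diverge.

\subsection{Problem formulation}
Take $n=1$, $g=0$ and $\Ts=1$. Let $S$ be the odd $C^2$ function with $S'(y)=\frac{15}{8}(1-y^2)_+^2$. Then $S(y)=1$ for $y\geq1$, $0\leq S'\leq2$ and $|S''|\leq3$. With $N(t)=1+\varepsilon t$, define $f$ by $f(0;t)=0$ and
$$
	\nabla_xf(x;t)=x+\varepsilon t\,S\Big(\frac{x}{0.9\,N(t)}\Big)+\frac{\sin\pi t}{\pi}.
$$
We may take $m=1$, $L=4$ and, since $N(t)^2\geq4\varepsilon t$, also $C_1=0.93$. As a function of $(x,\varepsilon t)$, the middle term has bounded first and second derivatives, because $S'$ and $S''$ vanish outside $[-1,1]$. Hence $C_0=1+O(\varepsilon)$, $C_2=O(\varepsilon)$ and $C_3<\infty$. Fix $\varepsilon\in(0,0.01]$ so that $K\leq0.94$.

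Choose $\rho=0.01$, $P=500$, $C=1$ and $\tau=0.99$. For either splitting, $q^P$, $\alpha$ and $\zeta(P+C)$ are below $0.01$, and $\beta<1.03$. Thus $\Tb>0.98/(1.03\cdot0.94)>1=\Ts$. Since $x_k^*=0$ for all $k$, the start $x_0=0$ has $e_0=0<\bar R$. Both thresholds in \eqref{eq:old} are respected.

\subsection{Divergence}
We show by induction that
\begin{equation}\label{eq:diverge}
	0.9\,N(k)\leq(-1)^kx_k\leq N(k),\qquad k\geq1.
\end{equation}
We have $\nabla h_0(x)=x+1$. If \eqref{eq:diverge} holds at some $k\geq1$, then $S$ is saturated at $x_k$, so $\nabla h_k(x)=x+(-1)^kN(k+1)$.

With $g=0$, FBS is the gradient method and DRS is the proximal point method. By \eqref{eq:mean}, a step multiplies the displacement from the minimizer by $1-\rho B$ or $(1+\rho B)^{-1}$, respectively, for some $B\in[1,4]$. In the prediction $B=1$, and this factor is $q$. Hence $\xp=(1-q^P)\hat x+q^Px_k$, where $\hat x$ is the zero of $\nabla h_k$. For $k=0$ as well as for $k\geq1$, it follows that
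$$
	0.98\,N(k+1)\leq(-1)^{k+1}\xp\leq N(k+1).
$$
The correction multiplies $\xp$ by a factor in $[0.96,1]$, which gives \eqref{eq:diverge} at $k+1$. Therefore $e_k\geq0.9(1+\varepsilon k)\to\infty$.

\section{Conclusions and Future Directions}\label{sec:conclusions}
Both tracking bounds come from Lemma~\ref{lem:wrong}, applied at the current optimizer for stability and at the next one for accuracy. The constants $C_2$ and $C_3$ affect only the accuracy. We have not optimized $T_*$, and we leave open the largest admissible sampling period and the largest Euclidean convergence radius for DRS.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:rate}}
Optimality of $\hat x$ reads $\hat x=\prox_{\rho g}(\hat x-\rho\nabla\varphi(\hat x))$. Let $B$ be the mean Hessian between $x(j)$ and $\hat x$. For FBS, nonexpansiveness and $\norm{I-\rho B}\leq q$ give the claim.

For DRS, $\refl_{\rho\varphi}$ sends $x+\rho\nabla\varphi(x)$ to $x-\rho\nabla\varphi(x)$. So $\hat z=\hat x+\rho\nabla\varphi(\hat x)$ is a fixed point of the iteration, and
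$$
	\refl_{\rho\varphi}(z(j))-\refl_{\rho\varphi}(\hat z)=(I-\rho B)(I+\rho B)^{-1}(z(j)-\hat z).
$$
A step therefore multiplies $\norm{z(j)-\hat z}$ by at most
$$
	\max_{m\leq\lambda\leq L}\frac12\Big(1+\frac{|1-\rho\lambda|}{1+\rho\lambda}\Big)=q.
$$
In the rescaled variable $Z_\varphi(x)=(x+\rho\nabla\varphi(x))/(1+\rho m)$, this says that
\begin{equation}\label{eq:z-rate}
	\norm{Z_\varphi(x(j))-Z_\varphi(\hat x)}\leq q^j\norm{Z_\varphi(x(0))-Z_\varphi(\hat x)}.
\end{equation}
The lemma follows, since \eqref{eq:mean} gives
\begin{equation}\label{eq:z-equiv}
	\norm{x-y}\leq\norm{Z_\varphi(x)-Z_\varphi(y)}\leq\kappa\norm{x-y}.
\end{equation}
\hfill$\blacksquare$

\subsection*{B. The remaining case of Theorem~\ref{th:local}}
For DRS, the product $\alpha$ contains the factor $\kappa$ twice. We save one factor by tracking $\bar e_k=\norm{Z_{f_k}(x_k)-Z_{f_k}(x_k^*)}$, which lies in $[e_k,\kappa e_k]$.

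Take $\hat x$ and $\delta$ from Lemma~\ref{lem:wrong} for $(\varphi,\psi)=(h_k,f_k)$. Put $u=\hat x-x_k^*$ and $w=\nabla h_k(\hat x)-\nabla f_k(x_k^*)$. Then $\norm{u}\leq\delta$ and $\norm{w-H_ku}=m\delta$, while $\langle w,u\rangle\leq0$ by \eqref{eq:monotone}. Hence
$$
	\norm{w}\leq\norm{w-mu}\leq m\delta+(L-m)\delta=L\delta,
$$
and so $\norm{Z_{h_k}(\hat x)-Z_{f_k}(x_k^*)}\leq\kappa\delta$. Also, $\norm{Z_{h_k}(x_k)-Z_{f_k}(x_k)}\leq v$ by \eqref{eq:model}. Applied to the prediction, \eqref{eq:z-rate} and \eqref{eq:z-equiv} now give $\norm{\xp-\hat x}\leq q^P(\bar e_k+v+\kappa\delta)$. Applied to the correction, they give
\begin{align*}
	\bar e_{k+1}&\leq\zeta(C)\norm{\xp-x_{k+1}^*}\\
	&\leq\zeta(C)\big[q^P(\bar e_k+v+\kappa\delta)+\delta+v\big]\\
	&\leq\big(\zeta(P+C)+\beta\theta_k\big)\bar e_k+2\beta v,
\end{align*}
where we used $\delta\leq\theta_k\bar e_k+v$.

This is \eqref{eq:recursion} with $\zeta(P+C)$ in place of $\alpha$, and $\theta_k\leq C_1\bar e_k/(2m)$. Let $R'=2m(\tau-\zeta(P+C))/(\beta C_1)$, so that $R'\geq R_*$. The induction that follows \eqref{eq:recursion} yields \eqref{eq:first-order} whenever $\bar e_0\leq R'$ and $\Ts\leq T_*$. If the second entry attains the maximum in \eqref{eq:radius}, then $\bar e_0\leq\kappa e_0\leq\kappa R_*=R'$, as required. \hfill$\blacksquare$

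\end{document}
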